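\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\fH}{\mathbf H}
\newcommand{\fE}{\mathbf E}
\newcommand{\fK}{\mathbf K}
\newcommand{\fL}{\mathbf L}
\newcommand{\fW}{\mathbf W}
\newcommand{\bC}{\mathbb C}
\newcommand{\bG}{\mathbb G}
\newcommand{\bJ}{\mathbb J}
\newcommand{\bR}{\mathbb R}
\newcommand{\bS}{\mathbb S}
\newcommand{\cB}{\mathcal B}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\grad}{grad}

\title{A Short Analysis of Symplectic Filtering\\ with Arbitrary Observation Spaces}
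\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The symplectic filter of Mula, Pagliantini and Vismara reconstructs a Hamiltonian trajectory in a moving reduced space, whose velocity solves a least-squares problem combining measurements with a parametric model. We give a short, self-contained proof of their three theorems on this filter. With the data residual as the unknown, the optimality system reduces to one orthogonal decomposition in the observation space. Under their full-rank and inf-sup conditions, this gives existence and uniqueness of the velocity and its explicit form in a single step. The explicit form was previously stated for symplectic observation spaces, and we obtain it for all closed ones. For Lipschitz vector fields, we also recover their error bound along any $\mathcal C^1$ trajectory of the filter, with smaller constants.
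\end{abstract}

\section{Introduction}

A few sensors rarely determine the state of a conservative system, so a reconstruction must also draw on a model. Mula, Pagliantini and Vismara \cite{MPV26} recently proposed a filter in which model and data jointly steer a low-dimensional symplectic space. Their analysis describes the velocity of the filter and bounds its error. The purpose of this paper is to prove these results by a shorter route.

We state the problem in Section~\ref{sec:problem} and the idea of the proof in Section~\ref{sec:idea}. Sections~\ref{sec:contributions} and~\ref{sec:earlier} describe what is proved and what is taken from the literature.

\subsection{The filtering problem}\label{sec:problem}

Let $\fH$ be a real Hilbert space with inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$. It carries a bounded operator $\cJ$ with $\cJ^*=-\cJ$ and $\cJ^2=-\Id$, such as $\cJ(q,p)=(p,-q)$ on a product space. Let $(\Theta,\mu)$ be a probability space of parameters, and put $\fL=L^2((\Theta,\mu);\fH)$. The model is a family of trajectories $u(\theta)\in\mathcal C^1(\bR_+;\fH)$ with
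\[
\dot u(\theta)=\cB_\theta(u(\theta)),\qquad \cB_\theta=\cJ\grad\mathcal H_\theta,\qquad u(\cdot)(t)\in\fL\quad\text{for all }t .
\]
The target is $u^\dagger=u(\theta^\dagger)$, with $\theta^\dagger$ unknown. At time $t$ the filter receives
\[
\dot{\mathrm w}(t):=P_{\fW(t)}\dot u^\dagger(t),
\]
the orthogonal projection of the true velocity onto a closed subspace $\fW(t)\subset\fH$. This \emph{observation space} depends on time when the sensors move.

The filter maintains an orthosymplectic basis $V=(v_1,\dots,v_{2n})$ and two approximations,
\[
u^\dagger\approx r=\sum_{i=1}^{2n}a_iv_i,\qquad u(\theta)\approx s(\theta)=\sum_{i=1}^{2n}c_i(\theta)v_i .
\]
The velocity $(\dot a,\dot c,\dot V)$ minimizes the data misfit of $\dot r$ plus $\lambda>0$ times the model misfit of $\dot s$.

\subsection{Main strategy for the proof}\label{sec:idea}

The optimality conditions couple $\dot a$ and $\dot V$. In \cite{MPV26}, one first shows by coercivity and weak compactness that a minimizer exists. One then eliminates $\dot a$ and inverts an operator equation for $\dot V$, using commutation lemmas for projectors and the Woodbury identity.

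We eliminate $\dot V$ instead, in favour of the data residual $h=\dot{\mathrm w}-P_{\fW}\dot r$. The data act on $\dot V$ only through $h$, and the resulting change in $\dot r$ is a \emph{scalar multiple of $h$}. All that remains is to split a known vector of $\fW$ into two orthogonal components. One component gives $\dot a$ and the other gives $h$. The splitting exists and is unique, so no separate well-posedness argument is needed.

\subsection{Contributions and outline of the paper}\label{sec:contributions}

Section~\ref{sec:setting} fixes the notation and records three algebraic facts.

In Section~\ref{sec:scheme} we prove Theorem~\ref{thm:velocity}, which contains Theorems~1 and~2 of \cite{MPV26}. As in that paper, the coefficients $c$ satisfy a full-rank condition, the model velocity is square integrable, and the inf-sup constant between the reduced space and $\fW$ is positive. The assumption in \cite[Theorem~2]{MPV26} that $\fW$ is symplectic is dropped.

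In Section~\ref{sec:error} we prove Theorem~\ref{thm:error}, which contains Theorem~3 of \cite{MPV26}. For $L$-Lipschitz vector fields, it replaces the growth rate $\sqrt2L$ by $L$ and divides the source term by $\sqrt2$. As in \cite{MPV26}, the bound concerns a given $\mathcal C^1$ trajectory of the filter; global existence of that trajectory is not claimed. Section~\ref{sec:conclusions} concludes.

The proofs use no result of \cite{MPV26}. Beyond orthogonal projections, they need only Fubini's theorem and the inequalities of Gr\"onwall and Minkowski.

\subsection{Connections and novelties with respect to earlier works}\label{sec:earlier}

\begin{itemize}
\item \textbf{Symplectic filtering.} The scheme and the formulas below are due to \cite{MPV26}, which builds on \cite{MPV25}. We use the same first variation as that paper, and the identity $a^\top\bS^{-1}\bJ a=0$ from its Appendix~A. Our error analysis also keeps its outline, a velocity estimate followed by Gr\"onwall's inequality. The new point is the elimination described in Section~\ref{sec:idea}.

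\item \textbf{Dynamical approximation.} Evolving a basis by projecting the velocity is the principle of dynamical low-rank approximation \cite{KL07}. Its symplectic version, including the horizontal space and the matrix $\bS$ below, is developed in \cite{MNV20,P21}. Low-rank filters for stochastic dynamics, derived from a different criterion, are studied in \cite{KMNZ26}.

\item \textbf{Data assimilation.} Solving for a variable in observation space is the classical dual approach to variational assimilation \cite{C97}. The splitting of $\fW$ that we use underlies the Parameterized-Background Data-Weak (PBDW) method \cite{MPPY15,BCDDPW17} and its regularized form \cite{GMMT19}. Lemma~\ref{lem:angle} is the known quasi-optimality bound for least-squares reconstruction \cite{AHP13,BCDDPW17}, and we include an elementary proof.
\end{itemize}

\section{Orthosymplectic bases and horizontal velocities}\label{sec:setting}

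\subsection{Remarks on notation}

Elements of $\fH^{2n}$ are columns, and $\fH^{2n}$ has the product inner product. Real matrices act on them by matrix multiplication and operators on $\fH$ act entry by entry, so the two actions commute. For $a\in\bR^{2n}$, $h\in\fH$ and $V,Z\in\fH^{2n}$ we write
\[
a^\top V=\sum_i a_iv_i,\qquad ah=(a_ih)_i,\qquad \ip hV=(\ip h{v_i})_i,\qquad \bG(V,Z)=(\ip{v_i}{z_j})_{i,j}.
\]
We also set $\bJ=\left(\begin{smallmatrix}0&I_n\\-I_n&0\end{smallmatrix}\right)$.

\subsection{The horizontal space}

An orthosymplectic basis $V$ is orthonormal and satisfies $\cJ v_i=\pm v_{i+n}$ for $i\le n$, the sign being a convention. We use only that $V$ is orthonormal and that its span $\fE$, called $\fH_{2n}$ in \cite{MPV26}, is invariant under $\cJ$. Let $Q$ be the orthogonal projector onto $\fE^\perp$. The velocity of the basis is sought in the horizontal space
\[
\cX=\{X\in(\fE^\perp)^{2n}:\ x_i=\cJ x_{i+n}\ \text{ for }1\le i\le n\}.
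\]
For $c\in L^2((\Theta,\mu);\bR^{2n})$, define
\[
\bC=\int_\Theta cc^\top\dd\mu,\qquad \bS=\bC+\bJ^\top\bC\bJ,\qquad \Pi=\Id+\bJ\cJ .
\]
The matrix $\bS$ is symmetric and positive semidefinite.

\begin{lemma}\label{lem:algebra}
Assume that $\bS$ is invertible.
\begin{enumerate}
\item[(a)] $\frac12\Pi Q$ is the orthogonal projector of $\fH^{2n}$ onto $\cX$.
\item[(b)] For $X\in\cX$, we have $\bS^{-1}X\in\cX$ and $\Pi\bC X=\bS X$.
\item[(c)] For $a\in\bR^{2n}$ and $h\in\fH$, we have $a^\top\bS^{-1}\Pi(ah)=\sigma h$, where $\sigma=a^\top\bS^{-1}a\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The operators $\bJ$ and $\cJ$ commute, are skew-adjoint, and square to $-\Id$. Hence $R=\bJ\cJ$ is a self-adjoint involution. It commutes with $Q$, because $\cJ$ preserves $\fE$ and therefore $\fE^\perp$. Since $\cX=\{X:RX=X=QX\}$, (a) follows.

Next, $\bS=\bC+R\bC R$. Thus $\bS$ commutes with $R$ as well as with $Q$, and $\bS X=\bC X+R\bC X$ when $RX=X$. This is (b).

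Finally, $\bJ\bS=\bJ\bC+\bC\bJ=\bS\bJ$, so $\bS^{-1}\bJ$ is skew-symmetric. Therefore
\[
a^\top\bS^{-1}\Pi(ah)=\sigma h+(a^\top\bS^{-1}\bJ a)\,\cJ h=\sigma h.\qedhere
\]
\end{proof}

\section{The filtering scheme}\label{sec:scheme}

\subsection{The variational problem}

Fix a time and a state $(a,c,V)$. Write $P=P_{\fW}$ and $b(\theta)=\cB_\theta(s(\theta))$. The assumptions, all present in \cite{MPV26}, are:
\begin{enumerate}
\item[(A1)] $b\in\fL$;
\item[(A2)] $\bS$ is invertible;
\item[(A3)] $\beta:=\inf\{\|Px\|:x\in\fE,\ \|x\|=1\}>0$.
\end{enumerate}
By (A3), the Gram matrix $\bG:=\bG(V,PV)$ of $Pv_1,\dots,Pv_{2n}$ is invertible. The velocity of the filter minimizes
\begin{equation}\label{eq:loss}
\cL(\delta a,\delta c,\delta V)=\frac12\big\|\dot{\mathrm w}-P(\delta a^\top V+a^\top\delta V)\big\|^2+\frac\lambda2\big\|b-\delta c^\top V-c^\top\delta V\big\|_{\fL}^2
\end{equation}
over the linear space $\cT=\bR^{2n}\times L^2((\Theta,\mu);\bR^{2n})\times\cX$.

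\subsection{The evolution equations}

Set
\[
\fK=\fW\cap\fE^\perp,\qquad f=\Pi Q\int_\Theta c\,b\dd\mu,\qquad \sigma=a^\top\bS^{-1}a,\qquad d=\dot u^\dagger-a^\top\bS^{-1}f .
\]
Since $\cJ b=-\grad\mathcal H_\theta(s(\theta))$, this $f$ is the vector $f(\gamma)$ of \cite[Theorem~2]{MPV26}. The vector $d$ will enter only through $Pd$, which is known from the data.

\begin{theorem}\label{thm:velocity}
Let $\fW$ be any closed subspace of $\fH$, let $\lambda>0$, and assume (A1)--(A3). Then $\cL$ has a unique minimizer $(\dot a,\dot c,\dot V)$ in $\cT$. It is the only solution in $\cT$ of
\begin{subequations}\label{eq:implicit}
\begin{align}
\dot a&=\bG^{-1}\big(\ip{\dot{\mathrm w}}V-\bG(V,P\dot V)\,a\big),\label{eq:a}\\
\dot c(\theta)&=\ip{b(\theta)}V\qquad\mu\text{-a.e.},\label{eq:c}\\
\dot V&=\lambda^{-1}\bS^{-1}(\chi+\bJ\cJ\chi),\label{eq:V}
\end{align}
\end{subequations}
where $\chi=a\,Q(\dot{\mathrm w}-P\dot r)+\lambda Q\int_\Theta c\,b\dd\mu$ and $\dot r=\dot a^\top V+a^\top\dot V$. Explicitly, $\dot c$ is given by \eqref{eq:c} and
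\begin{equation}\label{eq:explicit}
\dot a=\bG^{-1}\ip d{PV},\qquad
\dot V=\bS^{-1}\Big(f+\frac{(a+\bJ a\,\cJ)P_{\fK}d}{\lambda+\sigma}\Big).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: normal equations.} For $(\dot a,\dot c,\dot V)\in\cT$, consider the residuals
\[
h=\dot{\mathrm w}-P\dot r\in\fW,\qquad \rho=b-\dot c^\top V-c^\top\dot V\in\fL .
\]
Expanding the squares in \eqref{eq:loss} shows that the triple is a minimizer if and only if
\[
\ip h{\delta a^\top V+a^\top\delta V}+\lambda\ip\rho{\delta c^\top V+c^\top\delta V}_{\fL}=0\qquad\text{for all }(\delta a,\delta c,\delta V)\in\cT .
\]
Varying $\delta a$ gives $h\perp\fE$, which is \eqref{eq:a}. Varying $\delta c$ gives $\rho(\theta)\perp\fE$ a.e., which is \eqref{eq:c}. Varying $\delta V$ gives $ah+\lambda\int c\rho\dd\mu\perp\cX$. By Lemma~\ref{lem:algebra}(a),(b), this means
\[
0=\Pi Q\Big(ah+\lambda\int_\Theta c\rho\dd\mu\Big)=\Pi(\chi-\lambda\bC\dot V)=\Pi\chi-\lambda\bS\dot V,
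\]
which is \eqref{eq:V}. The minimizers are thus exactly the solutions of \eqref{eq:implicit} in $\cT$.

\emph{Step 2: solving for the residual.} By (A1), equation \eqref{eq:c} determines $\dot c\in L^2$, which occurs in neither of the other equations. Those two hold if and only if there is an $h\in\fK$ with
\begin{equation}\label{eq:dual}
\dot V=\bS^{-1}\big(f+\lambda^{-1}\Pi(ah)\big),\qquad h=P\big(\dot u^\dagger-\dot a^\top V-a^\top\dot V\big).
\end{equation}
Regard $(\dot a,h)\in\bR^{2n}\times\fK$ as the unknown. For every $h\in\fK$, the first formula defines an element of $\cX$ by Lemma~\ref{lem:algebra}(a),(b). By Lemma~\ref{lem:algebra}(c), this element satisfies
\[
a^\top\dot V=a^\top\bS^{-1}f+(\sigma/\lambda)\,h .
\]
Since $Ph=h$, the second equation in \eqref{eq:dual} becomes
\begin{equation}\label{eq:split}
Pd=P(\dot a^\top V)+(1+\sigma/\lambda)\,h .
\end{equation}
Now $\fK$ is the orthogonal complement of the finite-dimensional space $P\fE$ in $\fW$, because $\ip w{Px}=\ip wx$ for $w\in\fW$ and $x\in\fE$. Moreover, $P$ is injective on $\fE$ by (A3). Hence \eqref{eq:split} has exactly one solution $(\dot a,h)$, and $\cL$ has exactly one minimizer. Pairing \eqref{eq:split} with $V$ and projecting it onto $\fK$ give
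\[
\bG\dot a=\ip d{PV},\qquad h=\frac{\lambda}{\lambda+\sigma}\,P_{\fK}d .
\]
Substitution in \eqref{eq:dual} yields \eqref{eq:explicit}.
\end{proof}

\begin{remark}
Appendix~A of \cite{MPV26} commutes $\cJ$ with $P_{\fW}$, which requires $\cJ\fW=\fW$. This holds for the sensors used there, but it is stronger than nondegeneracy of $\omega=\ip{\cJ\cdot}{\cdot}$ on $\fW$. In $\bR^2\times\bR^2$, for example, $w_1=(e_1,0)$ and $w_2=(e_2,e_1)$ satisfy $\omega(w_1,w_2)=-1$, while $\cJ w_1$ is not in their span. In our proof the term $\cJ h$ cancels in Lemma~\ref{lem:algebra}(c) before $P$ is applied, so neither property is needed. In particular, under (A1)--(A3), formula \eqref{eq:explicit} applies to an odd number of measurements and to sensors that see only one component of the state.
\end{remark}

\section{Error and stability analysis}\label{sec:error}

Step~1 above showed that the observed part of the velocity error $\dot u^\dagger-\dot r$ is orthogonal to $\fE$. The next lemma turns this into an estimate.

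\begin{lemma}\label{lem:angle}
If $\varepsilon\in\fH$ and $P\varepsilon\perp\fE$, then $\beta\|\varepsilon\|\le\|Q\varepsilon\|$.
\end{lemma}

\begin{proof}
Let $x=P_{\fE}\varepsilon$. Then $\ip\varepsilon{Px}=0$ and $\|x-Px\|^2=\|x\|^2-\|Px\|^2\le(1-\beta^2)\|x\|^2$. Therefore
\[
\|x\|^2=\ip\varepsilon{x-Px}\le\sqrt{1-\beta^2}\,\|\varepsilon\|\,\|x\| ,
\]
and so $\|Q\varepsilon\|^2=\|\varepsilon\|^2-\|x\|^2\ge\beta^2\|\varepsilon\|^2$.
\end{proof}

A \emph{trajectory of the filter} on $[0,T]$ is a curve of states $(a,c,V)$, of class $\mathcal C^1$ in $\bR^{2n}\times L^2((\Theta,\mu);\bR^{2n})\times\fH^{2n}$, such that for every $t\in(0,T]$ assumptions (A1)--(A3) hold and the derivative minimizes \eqref{eq:loss}. The motion of the sensors is arbitrary, provided that $\beta(t)$ is measurable. Along such a curve, define the best-approximation errors of the velocities,
\[
\eta_\dagger=\dist\big(\dot u^\dagger,\ a^\top\dot V+\fE\big),\qquad
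\eta_\theta=\dist\big(\dot u(\theta),\ c(\theta)^\top\dot V+\fE\big).
\]
The error and the source term of \cite[Theorem~3]{MPV26} are then
\[
e_\lambda=\Big(\frac12\|u^\dagger-r\|^2+\frac\lambda2\|u-s\|_{\fL}^2\Big)^{1/2},\qquad
C=\Big(\frac{\eta_\dagger^2}{\beta^2}+\lambda\int_\Theta\eta_\theta^2\dd\mu\Big)^{1/2}.
\]

\begin{theorem}\label{thm:error}
Along any trajectory of the filter on $[0,T]$, and for every $t\in[0,T]$,
\begin{equation}\label{eq:err-r}
\|u^\dagger(t)-r(t)\|\le\|u^\dagger(0)-r(0)\|+\int_0^t\frac{\eta_\dagger(\tau)}{\beta(\tau)}\dd\tau .
\end{equation}
If in addition every $\cB_\theta$ is Lipschitz with constant at most $L<\infty$, then
\begin{equation}\label{eq:err}
e_\lambda(t)\le \mathrm e^{Lt}e_\lambda(0)+\frac1{\sqrt2}\int_0^t\mathrm e^{L(t-\tau)}C(\tau)\dd\tau .
\end{equation}
In particular, \eqref{eq:err} holds with $\sqrt2L$ in place of $L$ and without the factor $1/\sqrt2$, which is the bound of \cite[Theorem~3]{MPV26}.
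\end{theorem}

\begin{proof}
The vector $\varepsilon=\dot u^\dagger-\dot r$ satisfies $P\varepsilon=h\perp\fE$ and $\|Q\varepsilon\|=\eta_\dagger$. Lemma~\ref{lem:angle} gives $\|\varepsilon\|\le\eta_\dagger/\beta$, and integration gives \eqref{eq:err-r}.

By Fubini's theorem, we may choose representatives such that, for $\mu$-a.e.\ $\theta$, the curve $s(\theta)$ is the time integral of $\dot s(\theta)=\dot c(\theta)^\top V+c(\theta)^\top\dot V$ and \eqref{eq:c} holds for a.e.\ $t$. The component of $\dot u(\theta)-\dot s(\theta)$ in $\fE$ is then $P_{\fE}\big(\cB_\theta(u(\theta))-\cB_\theta(s(\theta))\big)$, and its component in $\fE^\perp$ has norm $\eta_\theta$. With $D_\theta=\|u(\theta)-s(\theta)\|$, we obtain $\|\dot u(\theta)-\dot s(\theta)\|\le LD_\theta+\eta_\theta$. Gr\"onwall's inequality gives
\begin{equation}\label{eq:err-s}
D_\theta(t)\le\mathrm e^{Lt}D_\theta(0)+\int_0^t\mathrm e^{L(t-\tau)}\eta_\theta(\tau)\dd\tau .
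\end{equation}
By \eqref{eq:err-r}, the same inequality holds for $D_\dagger=\|u^\dagger-r\|$, with source $\eta_\dagger/\beta$. Adjoin a point $\dagger$ to $\Theta$, and take the norm of \eqref{eq:err-s} in $L^2(\delta_\dagger+\lambda\mu)$. In this space $D$ has norm $\sqrt2\,e_\lambda$ and the source has norm $C$. Minkowski's integral inequality therefore gives \eqref{eq:err}.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

Under (A1)--(A3), the velocity of the symplectic filter is determined by the orthogonal decomposition \eqref{eq:split}. This one equation gives existence, uniqueness and the explicit formulas for any closed observation space. For Lipschitz vector fields, the error bound along a trajectory follows from the orthogonality of the two residuals to the reduced space. We have not addressed whether the rank and inf-sup conditions persist in time, a question that depends on the model and on the motion of the sensors.

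\end{document}
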